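\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\EL}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\SPreg}{\mathsf{SP}\text{-}\mathsf{Regret}}

\title{Bounded Regret for the Online Saddle Point Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the online saddle point problem, two actions are selected jointly in each of $T$ rounds, after which a convex-concave payoff function is revealed. Performance is measured by SP-Regret, the absolute difference between the total payoff and the value of the summed game. Rivera Cardoso, Wang and Xu proved a bound of $O(\sqrt{T\ln T})$ in general and of $O(\ln T)$ for strongly convex-concave payoffs, the latter matching the lower bound for a single player. We show that once each player has more than one action, randomization makes the expected SP-Regret \emph{bounded} in $T$ for strongly convex-concave payoffs. In fact, the individual payoffs need not be strongly convex-concave. We give one algorithm whose expected SP-Regret is $O(\sqrt T)$ for all $G$-Lipschitz convex-concave payoffs, and is $O(G^2/H)$ for large $T$ whenever the average game grows quadratically, with unknown modulus $H$, around its saddle point. Under the same growth condition, every deterministic algorithm has SP-Regret $\Omega(\sqrt T)$. On Euclidean balls of radius $r$ in dimension at least two, we show that the minimax rate is $\Theta(\min\{Gr\sqrt T,\,G^2/H\})$.
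\end{abstract}

\section{Introduction}

This paper is about the best achievable regret in the \emph{online saddle point} (OSP) problem of Rivera Cardoso, Wang and Xu \cite{rwx}. A decision maker controls both sides of a zero-sum game whose payoff changes from round to round, and wants the total payoff to be close to the equilibrium value of the sum of the games.

To be precise, let $X$ and $Y$ be convex compact subsets of Euclidean spaces. In round $t$ the decision maker picks $x_t\in X$ for player 1, the minimizer, and $y_t\in Y$ for player 2, the maximizer. Nature then reveals a function $\EL_t(x,y)$ that is convex in $x$ and concave in $y$. The performance measure is
\begin{equation}\label{eq:spreg}
\SPreg(T)=\Bigl|\sum_{t=1}^T\EL_t(x_t,y_t)-\min_{x\in X}\max_{y\in Y}\sum_{t=1}^T\EL_t(x,y)\Bigr|.
\end{equation}
For $G$-Lipschitz payoffs, the two main guarantees of \cite{rwx} are the following. If every $\EL_t$ is $H$-strongly convex-concave, then playing the saddle point of the past games (\textsf{SP-FTL}) gives SP-Regret at most $\frac{8G^2}{H}(1+\ln T)$ \cite[Theorem 1]{rwx}. Without curvature, a regularized variant gives $O(\sqrt{T\ln T})$ \cite[Theorem 2 and Corollary 1]{rwx}.

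If $Y$ is a single point, then \eqref{eq:spreg} is the absolute value of the regret in Online Convex Optimization (OCO). The OCO lower bounds $\Omega(\ln T)$ and $\Omega(\sqrt T)$ then apply, and this is the sense in which the rates above are optimal or nearly so. We show that the case of two players who both have a choice is different. Under curvature, randomizing the action of player 2 lowers the expected payoff, and randomizing the action of player 1 raises it. Each player can therefore offset the regret of the other. There are two obstacles. Randomization creates noise of its own, and Nature can make it useless for long periods, for instance by holding the saddle point at the boundary.

\subsection{Main Contributions}

All our upper bounds concern the realized quantity \eqref{eq:spreg}, with the absolute value \emph{inside} the expectation. They hold against an adaptive adversary and do not depend on the dimension. We assume that neither $X$ nor $Y$ is a single point.

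We begin with strongly convex-concave payoffs in an arbitrary norm. Theorem~\ref{thm:strong} shows that \textsf{SP-FTL} with occasional random corrections has expected SP-Regret at most $\frac{44G^2}{H}\ln\frac{9G}{HD_{\min}}$ for every $T$, where $D_{\min}$ is the smaller of the two diameters. The algorithm does not need to know $T$.

Our main result, Theorem~\ref{thm:main}, treats arbitrary convex-concave payoffs in the Euclidean norm, with $T$ known as in \cite{rwx}. The algorithm is given no curvature parameter. Suppose for simplicity that $X$ and $Y$ have the same radius $r$. Then its expected SP-Regret is always at most $15Gr\sqrt T$. It is at most $33G^2/H$ if the \emph{final average} game has quadratic growth with modulus $H$, and no curvature is required of any particular round.

Finally, Theorems~\ref{thm:lower} and~\ref{thm:necessary} show that these bounds are optimal up to constant factors and that randomization cannot be avoided. The table summarizes the dependence on $T$.

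\begin{center}
\begin{tabular}{lccc}
\toprule
Payoffs & Bound of \cite{rwx} & Any deterministic algorithm & This paper\\
\midrule
convex-concave & $O(\sqrt{T\ln T})$ & $\Omega(\sqrt T)$ & $O(\sqrt T)$\\
average has quadratic growth & $O(\sqrt{T\ln T})$ & $\Omega(\sqrt T)$ & $O(1)$\\
strongly convex-concave & $O(\ln T)$ & $\Omega(\ln T)$ & $O(1)$\\
\bottomrule
\end{tabular}
\end{center}

\section{Literature Review}

SP-Regret was introduced in \cite{rwx}. It was studied for matrix games, under the name Nash equilibrium regret, in \cite{rawx}. Both papers prove that it is incompatible with sublinear individual regrets, and Vyas and Bullins \cite{vb} extend this incompatibility to strongly convex-concave payoffs. Much of the later work uses other benchmarks, including the sum of the per-round values \cite{zzlz} and dynamic or static duality gaps \cite{ml,vb}. Meng and Liu \cite{ml} point out, for the benchmark of \cite{zzlz}, that errors of opposite signs can cancel inside the absolute value. Our algorithms produce such cancellation deliberately, and we make no claim about individual regrets. We know of no earlier bound on \eqref{eq:spreg} that is $o(\ln T)$ for strongly convex-concave payoffs, or $o(\sqrt T)$ under a condition on the summed game alone.

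In OCO, logarithmic regret for strongly convex losses is due to \cite{hak}, with matching lower bounds in \cite{abrt,hk}. Adaptation to unknown curvature is studied in \cite{bhr,metagrad}, and Garber \cite{garber} uses quadratic growth to obtain logarithmic regret for structured losses. For one player, controlling \eqref{eq:spreg} also requires a lower bound on the regret for every sequence. Such bounds for regularized leaders appear in \cite{gm,gmm}.

Several of our tools are borrowed. Steering by the sign of the accumulated error is the one-dimensional form of Blackwell's approachability \cite{blackwell}. We analyze it with an exponential drift argument in the style of Hajek \cite{hajek}, and with Lindley's recursion \cite{lindley}. Keeping a distribution over actions and playing its mean is familiar from exponential weights \cite{hak}. The weight $G\sqrt{T-t}$ in \S\ref{sec:general} comes from the minimax strategy of Abernethy, Bartlett, Rakhlin and Tewari \cite{abrt}, which Lemma~\ref{lem:stab} essentially recovers for linear losses on a ball. Our lower bounds adapt two adversaries from the same paper: gradients orthogonal to their running sum, and quadratics placed around the current leader.

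\section{Preliminaries}

Write $S_t=\sum_{\tau\le t}\EL_\tau$, with $S_0=0$, and
\[
V_t=\min_{x\in X}\max_{y\in Y}S_t(x,y),\qquad C_t=\sum_{\tau\le t}\EL_\tau(x_\tau,y_\tau),\qquad \Delta_t=C_t-V_t .
\]
Thus $\SPreg(T)=|\Delta_T|$. Nature may choose $\EL_t$ as a function of everything that happened before round $t$, but it does not see the random draw of round $t$. We write $\E_t$ for expectation conditional on the earlier rounds and on $\EL_t$. Ties between optimizers are broken measurably.

By Sion's theorem \cite{sion}, a continuous convex-concave function on a product of compact convex subsets of topological vector spaces has a saddle point. We call $\EL$ \emph{$G$-Lipschitz} if it is $G$-Lipschitz in each argument when the other is fixed. The joint Lipschitz condition of \cite{rwx} implies this, and the payoffs in our lower bounds satisfy the joint condition.

A function $f$ is \emph{$H$-strongly convex} if, for all $x,x'$ and $\epsilon\in[0,1]$,
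\[
f(\epsilon x+(1-\epsilon)x')\le \epsilon f(x)+(1-\epsilon)f(x')-\tfrac H2\epsilon(1-\epsilon)\|x-x'\|^2 .
\]
Subtracting $f(x')$, dividing by $\epsilon$ and letting $\epsilon\to0$ gives
\begin{align}
f(x)&\ge f(x')+\tfrac H2\|x-x'\|^2 &&\text{if $x'$ minimizes $f$},\label{eq:growth}\\
f(x)&\ge f(x')-G\|x-x'\|+\tfrac H2\|x-x'\|^2 &&\text{if $f$ is $G$-Lipschitz}.\label{eq:lip}
\end{align}
A payoff $\EL$ is \emph{$H$-strongly convex-concave} if all the functions $\EL(\cdot,y)$ and $-\EL(x,\cdot)$ are $H$-strongly convex. When $H>0$, multiplying distances by $H/G$ and payoffs by $H/G^2$ reduces to $G=H=1$. We call this \emph{normalizing}.

The diameters of $X$ and $Y$ are $D_X,D_Y>0$, and $D_{\min}=\min\{D_X,D_Y\}$. The norm is arbitrary in \S\ref{sec:strong} and Euclidean afterwards. In the Euclidean case, $r_X$ and $r_Y$ are the radii of the smallest balls containing $X$ and $Y$, so $r_X\le D_X\le 2r_X$. Exchanging the players and negating the payoffs preserves SP-Regret, so we may assume $r:=r_X\ge r_Y$.

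\section{Randomized Algorithms for the Online Saddle Point Problem}

\subsection{The Strongly Convex-Concave Case}\label{sec:strong}

Let $z_t^*=(x_t^*,y_t^*)$ be a saddle point of $S_{t-1}$, which is the action of \textsf{SP-FTL}. Fix $u^1,u^2\in X$ at distance $D_X$, and $w^1,w^2\in Y$ at distance $D_Y$. A \emph{correction} places one player at one of these points and lets the other respond:
\[
z_t^{-,i}=\bigl(\arg\min_xS_{t-1}(x,w^i),\,w^i\bigr),\qquad
z_t^{+,i}=\bigl(u^i,\,\arg\max_yS_{t-1}(u^i,y)\bigr),\qquad i=1,2.
\]
In any given round, a correction may move the payoff in either direction. Its long-run effect is recorded by
\[
N_t^-=11+V_t-\frac12\sum_{i=1}^2\min_xS_t(x,w^i),\qquad
N_t^+=11+\frac12\sum_{i=1}^2\max_yS_t(u^i,y)-V_t .
\]
Both numbers are at least $11$, and we will see that they grow linearly in $t$.

\begin{algorithm}[h]
\caption{\textsf{SP-FTL} with Corrections (\textsf{SP-FTLC})}\label{alg:ftlc}
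\begin{algorithmic}
\FOR{$t=1,2,\dots$}
\STATE Let $\diamond$ be the sign $-$ if $\Delta_{t-1}\ge0$, and the sign $+$ otherwise
\STATE With probability $11/N^\diamond_{t-1}$, play $z_t^{\diamond,i}$ with $i$ uniform in $\{1,2\}$; otherwise play $z_t^*$
\STATE Observe $\EL_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:strong}
Let the payoffs be $H$-strongly convex-concave and $G$-Lipschitz, with $H>0$. For $T\ge1$ put $K=\min\{T,\,8G^2/(HD_{\min})^2\}$. Then \textsf{SP-FTLC} satisfies
\[
\E\exp\Bigl(\frac{H}{11G^2}\,\SPreg(T)\Bigr)\le80K^2,
\]
and consequently
\[
\E[\SPreg(T)]\le\frac{22G^2}{H}\ln(9K)\le\frac{44G^2}{H}\ln\frac{9G}{HD_{\min}} .
\]
\end{theorem}

By Markov's inequality, the SP-Regret is at most $\frac{11G^2}{H}\ln(80K^2/\delta)$ with probability at least $1-\delta$. When one of the sets shrinks to a point we have $K=T$, and the logarithmic rate of \cite{rwx} reappears.

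The proof rests on two lemmas. The first compares the payoff of $z_t^*$ with the change in value, and the second ties the effect of a correction to the change in $N_t^\pm$. We normalize to $G=H=1$. By \eqref{eq:lip}, changing one argument of $\EL_t$ changes its value by at most $1/2$, so any two values of $\EL_t$ differ by at most $1$. Adding \eqref{eq:lip} to the same inequality with $x$ and $x'$ exchanged shows that $D_X,D_Y\le2$. In particular $K\ge1$.

\begin{lemma}\label{lem:value}
For every $t\ge1$ we have $|V_t-V_{t-1}-\EL_t(z_t^*)|\le\frac1{2t}$.
\end{lemma}

\begin{proof}
Let $x\in X$ and $\rho=\|x-x_t^*\|$. Applying \eqref{eq:growth} to $S_{t-1}(\cdot,y_t^*)$ and \eqref{eq:lip} to $\EL_t(\cdot,y_t^*)$ gives
\[
S_t(x,y_t^*)\ge V_{t-1}+\EL_t(z_t^*)+\tfrac t2\rho^2-\rho\ge V_{t-1}+\EL_t(z_t^*)-\tfrac1{2t}.
\]
Since $V_t\ge\min_xS_t(x,y_t^*)$, one inequality follows. The other is symmetric.
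\end{proof}

\begin{lemma}\label{lem:reserve}
Let $\delta_t^i=\EL_t(z_t^*)-\EL_t(z_t^{-,i})$ and $\bar\delta_t=\frac12(\delta_t^1+\delta_t^2)$. For $1\le t\le T$:
\begin{enumerate}
\item[(i)] $\min\{N_{t-1}^-,N_t^-\}\ge t/K$ and $N_t^-\le11+t/2$;
\item[(ii)] $\frac12\sum_i(\delta_t^i)^2\le4N_{t-1}^-/t$;
\item[(iii)] $N_t^-\le N_{t-1}^-+\bar\delta_t+1/t$.
\end{enumerate}
The same statements hold for $N^+$, with $\delta_t^i=\EL_t(z_t^{+,i})-\EL_t(z_t^*)$.
\end{lemma}

\begin{proof}
Write $z_t^{-,i}=(x_t^i,w^i)$ and $\Gamma_t=\sum_i(\|x_t^*-x_t^i\|^2+\|y_t^*-w^i\|^2)$. Two applications of \eqref{eq:growth} give
\[
V_{t-1}\ge S_{t-1}(x_t^*,w^i)+\tfrac{t-1}2\|y_t^*-w^i\|^2
\ge S_{t-1}(x_t^i,w^i)+\tfrac{t-1}2\bigl(\|x_t^*-x_t^i\|^2+\|y_t^*-w^i\|^2\bigr).
\]
We average over $i$ and use $\sum_i\|y_t^*-w^i\|^2\ge D_Y^2/2$ to get, for all $t\ge1$,
\begin{equation}\label{eq:N}
N_{t-1}^-\ge11+\tfrac{t-1}4\,\Gamma_t\ge11+\tfrac{t-1}8D_{\min}^2 .
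\end{equation}
Since $t/K=\max\{t/T,\,tD_{\min}^2/8\}$ and $D_{\min}\le2$, this proves the lower bounds in (i). The upper bound follows from $V_t\le\max_yS_t(x_{t+1}^i,y)\le S_t(x_{t+1}^i,w^i)+t/2$.

For (ii), let $m=\frac12\sum_i(\delta_t^i)^2$. We have $m\le1$, and $m\le\Gamma_t$ by the Lipschitz property. By \eqref{eq:N}, $tm\le1+(t-1)\Gamma_t\le4N_{t-1}^-$.

The proof of Lemma~\ref{lem:value} also applies to the game on $X\times\{w^i\}$, where it gives
\[
\min_xS_t(x,w^i)\ge\min_xS_{t-1}(x,w^i)+\EL_t(z_t^{-,i})-\tfrac1{2t}.
\]
Together with $V_t\le V_{t-1}+\EL_t(z_t^*)+\frac1{2t}$, this proves (iii). The statements for $N^+$ follow by exchanging the players.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:strong}]
Define $W_t=N_t^-e^{\Delta_t/11}$. We claim that for $2\le t\le T$,
\begin{equation}\label{eq:drift}
\E_tW_t\le e^{1/(2t)}W_{t-1}+20K .
\end{equation}
Note that $N_t^-$ does not depend on the draw of round $t$.

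Suppose first that $\diamond$ is $-$, and write $N=N_{t-1}^-$. By Lemma~\ref{lem:value}, the increment $\Delta_t-\Delta_{t-1}$ is at most $\frac1{2t}$ if $z_t^*$ is played, and at most $\frac1{2t}-\delta_t^i$ if $z_t^{-,i}$ is played. Using $e^u\le1+u+u^2$ for $|u|\le1$, and then Lemma~\ref{lem:reserve}(ii),
\[
\E_te^{(\Delta_t-\Delta_{t-1})/11}
\le e^{\frac1{22t}}\Bigl(1+\frac{11}N\Bigl(-\frac{\bar\delta_t}{11}+\frac{4N}{121t}\Bigr)\Bigr)
\le\exp\Bigl(\frac9{22t}-\frac{\bar\delta_t}N\Bigr).
\]
Lemma~\ref{lem:reserve}(iii) and $N\ge11$ give $N_t^-/N\le\exp(\bar\delta_t/N+\frac1{11t})$. In the product of these two bounds the term $\bar\delta_t$, whose sign is unknown, cancels. We obtain $\E_tW_t\le e^{1/(2t)}W_{t-1}$.

Suppose next that $\diamond$ is $+$, so that $\Delta_{t-1}\le0$. The increment of $\Delta$ is at most $\frac1{2t}$ without a correction and at most $1+\frac1{2t}$ with one. Using $e^u\le1+2u$ on $[0,1]$ and Lemma~\ref{lem:reserve}(i),
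\[
\E_te^{(\Delta_t-\Delta_{t-1})/11}\le1+\frac1{11t}+\frac2{N_{t-1}^+}\le1+\frac{3K}t .
\]
Since $N_t^-\le N_{t-1}^-+2$, $N_t^-\le6t$ and $e^{\Delta_{t-1}/11}\le1$, we get $\E_tW_t\le W_{t-1}+2+18K$. This proves \eqref{eq:drift}.

We have $W_1\le11.5\,e^{1.5/11}<20$, and $e^{1/(2t)}(t-1)\le\frac{t-1}{1-1/(2t)}\le t-\frac12$. Induction on \eqref{eq:drift} therefore gives $\E W_t\le40Kt$. As $N_T^-\ge T/K$, it follows that $\E e^{\Delta_T/11}\le40K^2$.

The argument did not use how the tie $\Delta_{t-1}=0$ is resolved. Exchanging the players thus gives $\E e^{-\Delta_T/11}\le40K^2$ as well. Adding the two bounds proves the first claim, and Jensen's inequality proves the second.
\end{proof}

\subsection{The General Convex-Concave Case}\label{sec:general}

We now drop the curvature assumption on the individual payoffs. Let $(x^*,y^*)$ be any saddle point of $S_T$. For $H>0$, let $\varepsilon(H)\ge0$ be the smallest number such that, for all $x\in X$ and $y\in Y$,
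\begin{equation}\label{eq:qg}
\begin{aligned}
S_T(x,y^*)&\ge V_T+\tfrac{HT}2\|x-x^*\|^2-\varepsilon(H),\\
S_T(x^*,y)&\le V_T-\tfrac{HT}2\|y-y^*\|^2+\varepsilon(H).
\end{aligned}
\end{equation}
We say that the average game has \emph{$H$-quadratic growth} if $\varepsilon(H)=0$. By \eqref{eq:growth}, this holds whenever $S_T/T$ is $H$-strongly convex-concave. For example, half of the payoffs may be bilinear and the other half $2H$-strongly convex-concave, in any order.

Since curvature may arrive at any time, the algorithm must use it when it appears, possibly before there is an error to correct. We arrange this by solving a game over distributions in which each player is rewarded for its standard deviation.

Let $\Pm(X)$ and $\Pm(Y)$ be the sets of Borel probability measures on $X$ and $Y$. They are convex and weakly compact. Functions are extended to measures by integration, as in $f(p)$ or $\EL_t(p,q)$. Let $\bar p$ be the mean of $p$, and let $v(p)=\int\|x-\bar p\|^2\,dp(x)$. The variance $v$ is weakly continuous, and it is concave because
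\begin{equation}\label{eq:var}
v\bigl((1-\epsilon)p+\epsilon p'\bigr)=(1-\epsilon)v(p)+\epsilon v(p')+\epsilon(1-\epsilon)\|\bar p'-\bar p\|^2 .
\end{equation}
The smallest ball containing $X$ has its center in $X$, so Sion's theorem gives
\[
\max_{p\in\Pm(X)}v(p)=\max_p\min_{c\in X}\int\|x-c\|^2\,dp(x)=\min_{c\in X}\max_{x\in X}\|x-c\|^2=r_X^2,
\]
and likewise for $Y$. Set
\[
\lambda_t=G\sqrt{T-t},\qquad \sigma=\frac{4r}{\sqrt T},\qquad s(p)=\sqrt{v(p)+\sigma^2},\qquad
\theta=\lambda_0\,\frac{\sqrt{r_X^2+\sigma^2}-\sqrt{r_Y^2+\sigma^2}}{r_Y^2}.
\]
The function $s$ is concave and continuous, and $0\le\theta\le\lambda_0(r_X-r_Y)/r_Y^2$. For weights $a,b\ge0$ consider the convex-concave game
\begin{equation}\label{eq:Phi}
\Phi_t(a,b)=\min_{p\in\Pm(X)}\max_{q\in\Pm(Y)}\bigl\{J_t(p,q)-a\,s(p)+b\,s(q)\bigr\},\qquad J_t(p,q)=S_t(p,q)+\theta v(q).
\end{equation}
The constant $\theta$ compensates for the difference in size of the two sets. It is chosen so that $\Phi_0(\lambda_0,\lambda_0)=0=C_0$.

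Because $s$ is bounded and $s\ge\sigma$, the value $\Phi_t(a,b)$ is continuous, decreases in $a$ at rate at least $\sigma$, and increases in $b$ at rate at least $\sigma$. Hence there is exactly one pair $(a_t,b_t)$ with
\begin{equation}\label{eq:calib}
\Phi_t(a_t,b_t)=C_t,\qquad\min\{a_t,b_t\}=\lambda_t .
\end{equation}

\begin{algorithm}[h]
\caption{Saddle-Point Variance-Regularized Leader (\textsf{SP-VRL})}\label{alg:vrl}
\begin{algorithmic}
\STATE {\bfseries input:} $X$, $Y$, $G$, $T$; set $a_0=b_0=\lambda_0$
\FOR{$t=1,\dots,T$}
\STATE Find a saddle point $(p_t,q_t)$ of the game defining $\Phi_{t-1}(a_{t-1},b_{t-1})$
\STATE If $b_{t-1}\ge a_{t-1}$, play $x_t=\bar p_t$ and draw $y_t\sim q_t$ \hfill(player 2 randomizes)
\STATE Otherwise, draw $x_t\sim p_t$ and play $y_t=\bar q_t$ \hfill(player 1 randomizes)
\STATE Observe $\EL_t$ and solve \eqref{eq:calib} for $(a_t,b_t)$
\ENDFOR
\end{algorithmic}
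\end{algorithm}

The guarantee involves the threshold
\[
H_0=\frac{4G(r_X-r_Y)}{r_Y^2\sqrt T},
\]
which is zero when the radii are equal and tends to zero as $T\to\infty$ in every case.

\begin{theorem}\label{thm:main}
Let the payoffs be convex-concave and $G$-Lipschitz. There is a random variable $Z\ge0$ with $\E Z^2\le9$ such that, on every sample path, \textsf{SP-VRL} satisfies
\[
\SPreg(T)\le4ZGr+\min\Bigl\{ZGr\sqrt T,\ \inf_{H\ge H_0,\,H>0}\Bigl(\frac{Z^2G^2}H+\varepsilon(H)\Bigr)\Bigr\}.
\]
Moreover, $\Pr(Z>4+2u)\le4e^{-u}$ for all $u\ge0$.
\end{theorem}

\begin{corollary}\label{cor:main}
\textsf{SP-VRL} has all of the following guarantees.
\begin{enumerate}
\item[(a)] $\E[\SPreg(T)]\le3Gr\sqrt T+12Gr$.
\item[(b)] Suppose that the average game has $H$-quadratic growth almost surely, for a constant $H>0$. If $H\ge H_0$, then
\[
\E[\SPreg(T)]\le33\,G^2/H .
\]
Whether or not $H\ge H_0$, we have $\E[\SPreg(T)]\le36(r_X/r_Y)^2G^2/H$.
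\item[(c)] Fix $c>0$ and $k>2$. Suppose that almost surely $S_T(x,y^*)\ge V_T+cT\|x-x^*\|^k$ and $S_T(x^*,y)\le V_T-cT\|y-y^*\|^k$ for all $x,y$. Then $\E[\SPreg(T)]=O(T^{(k-2)/(2k-2)})$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) follows from $\E Z\le3$. In (b), growth and the Lipschitz property give $\frac H2\|x-x^*\|^2\le G\|x-x^*\|$ on $X$, so $r\le2G/H$ and $12Gr\le24G^2/H$. If $H\ge H_0$, the theorem gives $(24+9)G^2/H$. If $H<H_0$, then $3Gr\sqrt T\le12(r_X/r_Y)^2G^2/H$, and we apply (a).

In (c), we have $\varepsilon(H)\le T\max_{\rho\ge0}(\frac H2\rho^2-c\rho^k)=O(TH^{k/(k-2)})$. Take $H=T^{-(k-2)/(2k-2)}$, which exceeds $H_0$ for large $T$.
\end{proof}

\begin{remark}[Computational Complexity]
A round of \textsf{SP-FTLC} solves the saddle point problem of \textsf{SP-FTL} and four convex programs. By Lemma~\ref{lem:reserve}(i), it departs from \textsf{SP-FTL} in at most $11K(1+\ln T)$ rounds in expectation. \textsf{SP-VRL} optimizes over distributions, and we do not claim a running time polynomial in the dimension for it.
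\end{remark}

To prove Theorem~\ref{thm:main}, we show that the weights $a_t$ and $b_t$ remain of order $G\sqrt T$. The first lemma says that a player who plays the mean can afford to lower its weight from $\lambda_{t-1}$ to $\lambda_t$. The second says that the weight of the other player then grows only by a martingale difference. Its variance is at most $G^2$, however spread out that player's distribution is.

\begin{lemma}\label{lem:stab}
Let $F:\Pm(X)\to\mathbb R$ be convex, and let $f:X\to\mathbb R$ be convex and $G$-Lipschitz. Let $1\le t\le T$. If $p$ minimizes $F-\lambda_{t-1}s$, then for every $p'\in\Pm(X)$,
\[
F(p')+f(p')-\lambda_ts(p')\ge F(p)-\lambda_{t-1}s(p)+f(\bar p).
\]
\end{lemma}

\begin{proof}
Let $p_\epsilon=(1-\epsilon)p+\epsilon p'$ and $\rho=\|\bar p'-\bar p\|$. Convexity of $F$ and optimality of $p$ give
\[
\epsilon\bigl(F(p')-F(p)\bigr)\ge F(p_\epsilon)-F(p)\ge\lambda_{t-1}\bigl(s(p_\epsilon)-s(p)\bigr).
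\]
By \eqref{eq:var}, the derivative of $s(p_\epsilon)$ at $\epsilon=0$ is $(s(p')^2-s(p)^2+\rho^2)/(2s(p))$. Therefore
\[
F(p')-F(p)+\lambda_{t-1}s(p)\ge\lambda_{t-1}\frac{s(p')^2+\rho^2+s(p)^2}{2s(p)}
\ge\lambda_{t-1}\sqrt{s(p')^2+\rho^2}\ge\lambda_ts(p')+G\rho .
\]
The second step is the AM--GM inequality. The third is Cauchy--Schwarz, with $\lambda_{t-1}^2=\lambda_t^2+G^2$. Adding $f(p')\ge f(\bar p')\ge f(\bar p)-G\rho$ finishes the proof.
\end{proof}

Define
\[
\xi_t=\frac{\EL_t(\bar p_t,y_t)-\EL_t(\bar p_t,q_t)}{\lambda_0\,s(q_t)},\qquad
\xi_t'=\frac{\EL_t(p_t,\bar q_t)-\EL_t(x_t,\bar q_t)}{\lambda_0\,s(p_t)},
\]
where the first formula is used when player 2 randomizes and the second when player 1 does. In each round the other variable is set to $0$.

\begin{lemma}\label{lem:weights}
If player 2 randomizes in round $t$, then
\[
b_t\le\max\{\lambda_0,\ b_{t-1}+\lambda_0\xi_t\}\qquad\text{and}\qquad a_t\le2\lambda_0 .
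\]
If player 1 randomizes, then $a_t\le\max\{\lambda_0,\ a_{t-1}+\lambda_0\xi_t'\}$ and $b_t\le2\lambda_0$.
\end{lemma}

\begin{proof}
Write $(p,q)=(p_t,q_t)$ and suppose that player 2 randomizes, so that $a_{t-1}=\lambda_{t-1}$. By \eqref{eq:calib},
\begin{equation}\label{eq:inv}
C_{t-1}=J_{t-1}(p,q)-\lambda_{t-1}s(p)+b_{t-1}s(q).
\end{equation}

For the bound on $b_t$ we may assume $b_t>\lambda_t$, and then $a_t=\lambda_t$. Fix the second strategy in \eqref{eq:Phi} at $q$, and apply Lemma~\ref{lem:stab} with $F=J_{t-1}(\cdot,q)$ and $f=\EL_t(\cdot,q)$:
\begin{align*}
C_t&\ge\min_{p'}\bigl\{J_{t-1}(p',q)+\EL_t(p',q)-\lambda_ts(p')\bigr\}+b_ts(q)\\
&\ge J_{t-1}(p,q)-\lambda_{t-1}s(p)+\EL_t(\bar p,q)+b_ts(q)&&\text{by Lemma~\ref{lem:stab}}\\
&=C_{t-1}+\EL_t(\bar p,q)+(b_t-b_{t-1})s(q)&&\text{by \eqref{eq:inv}}.
\end{align*}
Since $C_t-C_{t-1}=\EL_t(\bar p,y_t)$, this says that $b_t\le b_{t-1}+\lambda_0\xi_t$.

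For the bound on $a_t$ we may assume $a_t>\lambda_t$, and then $b_t=\lambda_t\le b_{t-1}$. Fix the first strategy in \eqref{eq:Phi} at $p$. As $q$ maximizes $J_{t-1}(p,\cdot)+b_{t-1}s$, we get
\begin{align*}
C_t&\le\max_{q'}\bigl\{J_{t-1}(p,q')+b_{t-1}s(q')\bigr\}+\max_{X\times Y}\EL_t-a_ts(p)\\
&=C_{t-1}+\max_{X\times Y}\EL_t-(a_t-\lambda_{t-1})s(p).
\end{align*}
Any two values of $\EL_t$ differ by at most $G(D_X+D_Y)\le4Gr=\lambda_0\sigma$. Since $s(p)\ge\sigma$, we conclude that $a_t\le\lambda_{t-1}+\lambda_0\le2\lambda_0$.

If player 1 randomizes, the same argument applies with the players exchanged. Lemma~\ref{lem:stab} is then used on $Y$, with the convex functions $F=-J_{t-1}(p,\cdot)$ and $f=-\EL_t(p,\cdot)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first bound the final weights. A $G$-Lipschitz function $g$ has variance at most $\int(g(y)-g(\bar q))^2dq(y)\le G^2v(q)$ under $q$. Since only one player randomizes in each round,
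\[
\E_t\xi_t=\E_t\xi_t'=0,\qquad\E_t\bigl[\xi_t^2+(\xi_t')^2\bigr]\le1/T .
\]
Let $Q_0=0$ and $Q_t=\max\{Q_{t-1}+\xi_t,0\}$, and define $Q_t'$ in the same way from $\xi_t'$. By Lemma~\ref{lem:weights} and induction, $b_t\le\lambda_0(2+Q_t)$ and $a_t\le\lambda_0(2+Q_t')$. Hence
\[
a_T,b_T\le Z\lambda_0,\qquad\text{where } Z=2+\max\{Q_T,Q_T'\}.
\]
From $Q_t^2\le(Q_{t-1}+\xi_t)^2$ and the same inequality for $Q'_t$, we get $\E[Q_T^2+(Q_T')^2]\le1$. Thus $(\E Z^2)^{1/2}\le3$.

For the tail bound, let $M_t=\sum_{\tau\le t}\xi_\tau$. We have $|\xi_t|\le2Gr/(\lambda_0\sigma)\le1$, so $\E_te^{\pm\xi_t}\le1+1/T$, and $\exp(\pm M_t-t/T)$ are supermartingales. The maximal inequality for nonnegative supermartingales gives $\Pr(\max_t|M_t|>1+u)\le2e^{-u}$. Also $Q_T=\max_{0\le t\le T}(M_T-M_t)\le2\max_t|M_t|$. The same holds for $Q_T'$, and a union bound gives $\Pr(Z>4+2u)\le4e^{-u}$.

We now compare $C_T=\Phi_T(a_T,b_T)$ with $V_T$. In \eqref{eq:Phi} let $p$ be the point mass at $x^*$, drop the term $-a_Ts(p)\le0$, and use $s(q)\le\sqrt{v(q)}+\sigma$. This gives
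\begin{equation}\label{eq:final}
\Delta_T\le4ZGr+\max_q\Bigl\{S_T(x^*,q)-V_T+\theta v(q)+Z\lambda_0\sqrt{v(q)}\Bigr\}.
\end{equation}
We bound the maximum in two ways. First, $S_T(x^*,q)\le V_T$, $v(q)\le r_Y^2$ and $Z\ge1$, so it is at most
\[
\lambda_0(r_X-r_Y)+Z\lambda_0r_Y\le ZGr\sqrt T .
\]
Second, let $H>0$ satisfy $H\ge H_0$, so that $\theta\le HT/4$. Integrating \eqref{eq:qg} and using $\int\|y-y^*\|^2dq(y)\ge v(q)$ gives $S_T(x^*,q)-V_T\le\varepsilon(H)-\frac{HT}2v(q)$. The maximum in \eqref{eq:final} is then at most
\[
\varepsilon(H)+\max_{\rho\ge0}\Bigl\{Z\lambda_0\rho-\frac{HT}4\rho^2\Bigr\}=\varepsilon(H)+\frac{Z^2G^2}H .
\]

For the other side, let $q$ be the point mass at $y^*$ in \eqref{eq:Phi}. This gives
\[
-\Delta_T\le4ZGr+\max_p\Bigl\{V_T-S_T(p,y^*)+Z\lambda_0\sqrt{v(p)}\Bigr\}.
\]
The same two estimates apply, using $v(p)\le r^2$ and the first line of \eqref{eq:qg}.
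\end{proof}

\section{Lower Bounds}

The first result of this section shows that Corollary~\ref{cor:main}(a) and (b) are tight up to constant factors, even when every round is strongly convex-concave. For $H=0$ we read $G^2/H$ as $\infty$.

\begin{theorem}\label{thm:lower}
Let $X=Y$ be a Euclidean ball of radius $r$ in dimension at least two. Let $T\ge2$ and $0\le H\le G/(8r)$. For every algorithm there is a fixed sequence of $G$-Lipschitz, $H$-strongly convex-concave payoffs with
\[
\E[\SPreg(T)]\ge\tfrac1{256}\min\bigl\{Gr\sqrt T,\ G^2/H\bigr\}.
\]
\end{theorem}

The second result shows that three features of our upper bounds are needed: randomization, the threshold $H_0$, and the logarithm of $G/(HD_{\min})$ when the horizon is unknown.

\begin{theorem}\label{thm:necessary}
Let $H>0$ and $T\ge2$, and let $X,Y$ be any convex compact sets with $0<r_Y\le r_X=r\le G/(8H)$. All sequences below are fixed in advance, convex-concave and $G$-Lipschitz.
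\begin{enumerate}
\item[(a)] Every deterministic algorithm has $\SPreg(T)\ge Gr\sqrt T/12$ on some sequence whose average is $H$-strongly convex-concave. It also has $\SPreg(T)\ge\frac{G^2}{64H}\ln\frac{H^2r^2T}{3G^2}$ on some sequence of $H$-strongly convex-concave payoffs.
\item[(b)] If $H\le H_0/48$, then every algorithm has $\E[\SPreg(T)]\ge Gr\sqrt T/24$ on some sequence whose average is $H$-strongly convex-concave.
\item[(c)] Every algorithm that is not given the horizon satisfies
\[
\limsup_{T\to\infty}\ \sup\ \E[\SPreg(T)]\ge\frac{G^2}{128H}\ln\frac G{4HD_{\min}},
\]
where the supremum is over sequences of $H$-strongly convex-concave payoffs.
\end{enumerate}
\end{theorem}

The constructions share one idea, which we describe before giving the details. Nature forces regret on player 1 by random signs, and prevents player 2 from lowering the payoff enough to offset it. Against a deterministic algorithm, it does so by making $y_t$ the maximizer of the current payoff. Against a randomized one, it either exploits the small size of $Y$, or first pins the saddle point to the boundary and then makes that point the worst action for player 2. By averaging, it suffices to prove each bound for a random sequence that is independent of the algorithm's draws.

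\subsection{Proofs of the Lower Bounds}

Every payoff below is $G/2$-Lipschitz in each argument, and hence jointly $G$-Lipschitz.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Rescaling replaces $(r,G,H)$ by $(1,Gr,Hr^2)$, so we may take the unit ball centered at the origin and $H\le G/8$. Let $n=\lfloor T/2\rfloor\ge T/3$. We use payoffs
\[
\EL_t(x,y)=\tfrac H2\|x\|^2-\alpha_t^\top x-\tfrac H2\|y\|^2+\beta_t^\top y ,
\]
and write $A_t=\sum_{\tau\le t}\alpha_\tau$. For $t\le n$ let $\alpha_t=\beta_t=3He$, where $e$ is a fixed unit vector.

In scenario 1, for $t>n$, let $\beta_t=0$ and $\alpha_t=He_t+\frac G4\zeta_te_t^\perp$. Here $e_t$ is a unit vector with $A_{t-1}=\|A_{t-1}\|e_t$, the unit vector $e_t^\perp$ is orthogonal to $e_t$, and $\zeta_t$ is a fresh uniform sign. All partial gradients have norm at most $\max\{4H,2H+G/4\}\le G/2$. For $t>n$,
\[
\E\,\EL_t(x_t,y_t)=\E\bigl[\tfrac H2\|x_t\|^2-He_t^\top x_t-\tfrac H2\|y_t\|^2\bigr]\ge-H,
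\qquad \|A_t\|^2=(\|A_{t-1}\|+H)^2+\tfrac{G^2}{16}.
\]
So $h=\|A_T\|-3Hn-H(T-n)$ is a positive deterministic number, and $\|A_T\|\le2HT+h$. Moreover,
\[
h=\sum_{t=n+1}^T\frac{G^2/16}{\|A_t\|+\|A_{t-1}\|+H}\ge\frac{(T-n)G^2}{32\|A_T\|}\ge\frac{TG^2}{64(2HT+h)} .
\]
Thus $2HTh$ or $h^2$ is at least $TG^2/128$, which gives $h\ge\min\{G^2/(256H),\,G\sqrt T/12\}$.

Both $A_T$ and $\sum_t\beta_t$ have norm at least $3Hn\ge HT$, so both players have optimal actions for $S_T$ on the unit sphere. Hence $V_T=3Hn-\|A_T\|=-H(T-n)-h$, and $\E\Delta_T\ge\E C_n+h$.

In scenario 2, replace each $\EL_t(x,y)$ by $-\EL_t(y,x)$. The first $n$ payoffs are unchanged, so $\E C_n$ is the same, and now $\E\Delta_T\le\E C_n-h$. In one of the two scenarios, $\E|\Delta_T|\ge h$.
\end{proof}

For Theorem~\ref{thm:necessary} we normalize to $G=H=1$, so that $D_X,D_Y\le1/4$. We need two loss sequences for player 1.

\begin{lemma}\label{lem:hard}
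For each of the following properties there is a random sequence of convex, $\frac12$-Lipschitz functions $f_t$ on $X$ that has the property, and that satisfies $\E f_t(x_t)\ge0$ whenever $x_t$ depends only on $f_1,\dots,f_{t-1}$ and independent randomness.
\begin{enumerate}
\item[(i)] Given $T\ge2$, the sum $\sum_{t\le T}f_t$ is $T$-strongly convex and $\E\min_X\sum_{t\le T}f_t\le-D_X\sqrt T/12$.
\item[(ii)] Given an integer $n\ge2/D_X^2$, every $f_t$ is $1$-strongly convex, $\min_X\sum_{t\le n}f_t=0$, and $\E\min_X\sum_{t\le T}f_t\le-\frac1{64}\ln\frac{T+1}{n+1}$ for all $T\ge n$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose $m_0$ and a unit vector $e$ such that both points $m_0\pm\frac{D_X}2e$ lie in $X$.

(i) Let $n=\lfloor T/2\rfloor$. For $t\le n$ let $f_t(x)=\frac12\zeta_te^\top(x-m_0)$, with independent uniform signs $\zeta_t$. Let $c$ be one of the two points $m_0\pm\frac{D_X}2e$ at which $\sum_{t\le n}f_t$ is smallest, and put $f_t(x)=\|x-c\|^2$ for $t>n$. Then $\E f_t(x_t)\ge0$, and the sum is $2(T-n)$-strongly convex. Its value at $c$ is $-\frac{D_X}4|\Sigma|$, where $\Sigma=\sum_{t\le n}\zeta_t$. By H\"older's inequality,
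\[
\E|\Sigma|\ge(\E\Sigma^2)^{3/2}(\E\Sigma^4)^{-1/2}\ge\sqrt{n/3}\ge\sqrt T/3 .
\]

(ii) Let $\zeta_t$ be a fresh uniform sign if $t>n$ and $\|m_{t-1}-m_0\|\le D_X/4$, and let $\zeta_t=0$ otherwise. Put
\[
f_t(x)=\tfrac12\|x-m_{t-1}\|^2-\tfrac14\zeta_te^\top(x-m_{t-1}),\qquad m_t=m_{t-1}+\tfrac{\zeta_t}{4t}e .
\]
Each step has length at most $1/(4n)\le D_X/4$, so $m_t\in X$. Thus $f_t$ is $\frac12$-Lipschitz, and $\E f_t(x_t)\ge0$ because $\zeta_t$ has conditional mean zero. Completing the square gives, by induction,
\[
\sum_{t\le T}f_t(x)=\frac T2\|x-m_T\|^2-\sum_{t\le T}\frac{\zeta_t^2}{32t}.
\]
The martingale $m_t$ satisfies $\E\|m_t-m_0\|^2\le1/(16n)$. By Kolmogorov's maximal inequality, the probability that $\|m_t-m_0\|$ ever exceeds $D_X/4$ is at most $1/(nD_X^2)\le1/2$. Hence $\E\zeta_t^2\ge1/2$ for all $t>n$, and the bound follows from $\sum_{t=n+1}^T1/t\ge\ln\frac{T+1}{n+1}$.
\end{proof}

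\begin{proof}[Proof of Theorem~\ref{thm:necessary}]
(a) For a deterministic algorithm, $y_t$ is a function of the earlier payoffs. We may therefore define $\EL_t(x,y)=f_t(x)-\frac12\|y-y_t\|^2$, and each outcome of the signs yields a fixed sequence. Then $\E C_T\ge0$ and $V_T\le\min_X\sum_{t\le T}f_t$. Lemma~\ref{lem:hard}(i) and $D_X\ge r$ give the first claim. For the second, use Lemma~\ref{lem:hard}(ii) with $n=\lceil2/r^2\rceil$, so that $n+1\le3/r^2$. If $T<n$, the claimed bound is negative and there is nothing to prove.

(b) Let $c_Y$ be the center of the smallest ball containing $Y$. Put $\EL_t(x,y)=f_t(x)-\frac12\|y-c_Y\|^2$, with $f_t$ from Lemma~\ref{lem:hard}(i). Then $\E\Delta_T\ge r\sqrt T/12-Tr_Y^2/2$. The assumption $H_0\ge48$ gives $Tr_Y^2/2\le r\sqrt T/24$.

(c) This part uses only $0<D_X,D_Y\le1/4$, so after exchanging the players if needed we may assume $D:=D_{\min}=D_Y$. Take $w^1,w^2\in Y$ at distance $D$. For an integer $n\ge2/D_X^2$ let $T=\lfloor n/(4D)\rfloor\ge n$. Put $\EL_t(x,y)=f_t(x)+g_t(y)$, with $f_t$ from Lemma~\ref{lem:hard}(ii) and
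\[
g_t(y)=\begin{cases}-\frac14\|y-w^1\|-\frac12\|y-w^1\|^2,&t\le n,\\[2pt]
\frac12\bigl(D^2-\|y-w^2\|^2\bigr),&t>n.\end{cases}
\]
For $y\in Y$ we have $0\le D-\|y-w^1\|\le\|y-w^2\|\le D$. Hence $0\le g_t(y)\le D\|y-w^1\|$ for $t>n$. Since $(T-n)D\le n/4$, both $\sum_{t\le n}g_t$ and $\sum_{t\le T}g_t$ have maximum $0$, attained at $w^1$. It follows that $V_n=0$, that $V_T=\min_X\sum_{t\le T}f_t$, and that $\E[C_T-C_n]\ge0$. Therefore
\[
\E|\Delta_T|+\E|\Delta_n|\ge\E[\Delta_T-\Delta_n]\ge\frac1{64}\ln\frac{T+1}{n+1}.
\]
The algorithm behaves identically for the horizons $n$ and $T$, so at one of them its expected SP-Regret is at least half of the right-hand side. As $n\to\infty$, the ratio $(T+1)/(n+1)$ tends to $1/(4D)$.
\end{proof}

\section{Conclusion}

When both players have more than one action, the lower bounds of OCO do not determine the best SP-Regret. Randomization reduces it from logarithmic to bounded for strongly convex-concave payoffs, and from order $\sqrt T$ to bounded when only the average game has quadratic growth. On Euclidean balls of dimension at least two with $H\le G/(8r)$, both classes have minimax expected SP-Regret $\Theta(\min\{Gr\sqrt T,G^2/H\})$, and one algorithm attains it without knowing $H$.

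We leave two questions open. The first is whether the guarantee of Theorem~\ref{thm:main} can be achieved in time polynomial in the dimension. The second is whether condition \eqref{eq:qg} can be weakened so as to cover matrix games with mixed equilibria and Lagrangians with binding constraints.

\end{document}
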